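# QUASI-NONEXPANSIVITY, SMOOTHNESS AND STRONG CONVERGENCE OF TWO METHODS FOR NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ be a mapping between Hilbert spaces which satisfies the weak tangential cone condition at all pairs of points near a solution of $F(x)=0$. This condition says that the gradient step is quasi-nonexpansive, with a margin, for every attainable right-hand side. Let $\|F^{(n)}\|\le R_n^n$ near the solution, where $2\le R_1\le R_2\le\cdots$. If $\sum 1/\log R_n=\infty$, and in particular if $F$ is analytic, then the gradient method with a small constant step and the Levenberg–Marquardt method with a constant parameter converge locally in norm. The derivative need not be invertible or have closed range. The criterion is exact: whenever the series converges, there is such an $F$ for which both methods fail to converge from an open dense set of starting points.

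**Introduction.** In [7] Şt. Măruşter proved that the Newton and gradient iterations in $\mathbf R^n$ are quasi-nonexpansive near a regular solution, and deduced their convergence from a theorem going back to F. Tricomi [10]. That deduction rests on compactness. In a Hilbert space, iterates may move steadily closer to a fixed point and converge to it only weakly, as A. Genel and J. Lindenstrauss [3] showed. J.-B. Baillon [1] found the same behaviour for convex gradient flows.

Let $X,Y$ be real Hilbert spaces, let $D=D(\xi,r)\subset X$ be a closed ball, and let $F\colon D\to Y$ be smooth, with $F(\xi)=0$. Write $J(x)=F'(x)$, and let $\|J(x)\|\le M$ on $D$. We study the *weak tangential cone condition*

$$\langle J(x)(x-z),F(x)-F(z)\rangle\ge(1-\eta)\|F(x)-F(z)\|^2,\qquad x,z\in D,\tag{1}$$

where $0\le\eta<1$. The key inequality in the proof of [7, Theorem 3] is the strict form of (1) with $z=\xi$ and $\eta=\frac12$. For the gradient step $T_zx=x-\lambda J(x)^*(F(x)-F(z))$, condition (1) gives

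$$\|T_zx-z\|^2\le\|x-z\|^2-\lambda\big(2(1-\eta)-\lambda M^2\big)\|F(x)-F(z)\|^2.\tag{2}$$

Conversely, an inequality of this form with a positive coefficient implies (1) for some $\eta<1$.

O. Scherzer [9] and V. V. Vasin [11] obtained weak convergence theorems from conditions of this kind. Strong convergence was proved by M. Hanke, A. Neubauer and O. Scherzer [5] under the *strong* cone condition

$$\|F(x)-F(z)-J(x)(x-z)\|\le\eta\|F(x)-F(z)\|,\tag{3}$$

with $\eta<\frac12$. Hanke [4] treated an adaptive Levenberg–Marquardt method under a strengthening of (3). The closest work to ours is that of S. Kindermann [6]. He proves strong convergence of the gradient method under a quasiconvexity-type condition together with a balancing condition, and this covers (3) with $\eta<1$.

This note determines when (1) by itself forces strong convergence. The answer depends on the growth of the higher derivatives. Suppose that

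$$\|F^{(n)}(x)\|\le R_n^n\quad(x\in D,\ n\ge1),\qquad 2\le R_1\le R_2\le\cdots.\tag{4}$$

We show that (1) and (4) guarantee local strong convergence, for either method with small constant $\lambda$, if and only if

$$\sum_{n=1}^\infty\frac1{\log R_n}=\infty.\tag{5}$$

Every mapping analytic at $\xi$ satisfies (4) and (5) on a small ball, with $R_n=Cn$. Gevrey mappings are included as well, with $R_n=Cn^s$. On the other hand, boundedness of all the derivatives is not sufficient, however small $\eta>0$ may be.

**A substitute for Tricomi's theorem.** Put $s_k=x_{k+1}-x_k$, $J_k=J(x_k)$ and $d_k=\|F(x_k)\|$. Both methods have the form

$$s_k=-\lambda J_k^*\big(F(x_k)+\nu J_ks_k\big),\qquad\lambda>0.\tag{6}$$

For $\nu=0$ this is the gradient (Landweber) method. For $\nu=1$ it is the regularized Newton (Levenberg–Marquardt) method

$$x_{k+1}=x_k-(\lambda^{-1}I+J_k^*J_k)^{-1}J_k^*F(x_k).$$

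In both cases $F(x_k)+\nu J_ks_k=(I+\nu\lambda J_kJ_k^*)^{-1}F(x_k)$ has norm at most $d_k$, so $\|s_k\|\le\lambda Md_k$.

In this section and the next two, $C$ denotes constants independent of $k$, of $n$ and of the points considered.

LEMMA 1. *Let (1) and (4) hold, and let $x,z\in D$. Then*

$$\|F(2\xi-x)\|\le C\|F(x)\|.\tag{7}$$

*Moreover, if $n\ge2$ and $\|F(x)-F(z)\|\le d$, then*

$$\|J(x)(x-z)\|\le Cn^2R_n\,d^{1-1/n}.\tag{8}$$

PROOF. By (1), the function $\psi(t)=\|F(x+t(z-x))-F(x)\|^2$ satisfies $t\psi'\ge2(1-\eta)\psi$. Hence, as in [6, Proposition 2.6],

$$\|F(x+t(z-x))-F(x)\|\le t^{1-\eta}\|F(z)-F(x)\|,\qquad0\le t\le1.$$

On the segment from $2\xi-x$ to $x$, with $t=\frac12$, this gives

$$\|F(2\xi-x)\|\le2^{\eta-1}\big(\|F(2\xi-x)\|+\|F(x)\|\big),$$

and (7) follows.

Estimate (8) is of Landau–Kolmogorov type. It is trivial for $d\ge1$, and the case $d=0$ follows by a limit. Let $0<d<1$ and $T=d^{1/n}/R_n\le1$. Let $p$ be the Taylor polynomial of degree $n-1$ at $0$ of $t\mapsto F(x+t(z-x))-F(x)$. On $[0,T]$ we have

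$$\|p\|\le d+(2rR_nT)^n/n!\le(1+e^{2r})d.$$

Markov's inequality $\|p'(0)\|\le2n^2T^{-1}\max_{[0,T]}\|p\|$ now gives (8). The lemma is proved.

We record two inequalities for a step (6). Let $x_k,z\in D$. Expanding the square and using (1), we get

$$\begin{aligned}\|x_{k+1}-z\|^2-\|x_k-z\|^2\le{}&-2\lambda(1-\eta)\|F(x_k)-F(z)\|^2+\|s_k\|^2\\&+2\lambda\big(\|F(z)\|+M\|s_k\|\big)\|J_k(x_k-z)\|.\end{aligned}\tag{9}$$

If also $x_{k+1}\in D$, then $F(x_{k+1})=F(x_k)+J_ks_k+O(\|s_k\|^2)$. Therefore

$$d_{k+1}^2\le d_k^2-\frac2\lambda\|s_k\|^2+(1-2\nu)\|J_ks_k\|^2+Cd_k\|s_k\|^2.\tag{10}$$

THEOREM 1. *Let $F$ satisfy (1), (4) and (5), and let $\{x_k\}\subset D$ satisfy (6). Suppose that $\sum d_k^2<\infty$ and that, for all large $k$,*

$$\|s_k\|^2\le C(d_k^2-d_{k+1}^2).\tag{11}$$

*Then $\{x_k\}$ converges in norm to a solution of $F(x)=0$.*

PROOF. We may assume that (11) holds for all $k$, so that $d_k$ decreases to $0$. We may also assume $d_k>0$, since otherwise the sequence is eventually constant.

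We may further replace $R_n$ by $\max(R_n,n)$. If this changes infinitely many terms, the new terms of the series (5) are nonincreasing and are not $o(1/n)$. So the series still diverges.

By (11), $\|s_k\|^2/d_k\le C(d_k-d_{k+1})$. Hence, for every $\epsilon>0$,

$$\|s_k\|d_k^{1/2}\le\epsilon d_k^2+C\epsilon^{-1}(d_k-d_{k+1}).\tag{12}$$

Put $t_k=d_k^2+d_k-d_{k+1}$, so that $\sum t_k<\infty$. If $\|F(z)\|\le Cd_k$, then (9), (12) and (8) with $n=2$ give

$$\|x_{k+1}-z\|^2-\|x_k-z\|^2\le Ct_k+2\lambda\|F(z)\|\,\|J_k(x_k-z)\|.\tag{13}$$

Taking $z=\xi$, we see that $\|x_k-\xi\|$ has a limit.

For large $n$, let $l=l(n)$ be the first index with $d_l\le R_n^{-n}$. Then $l(n)\to\infty$. Put

$$z=2\xi-x_l,\qquad W_n=\{k: R_n^{-n}<d_k<R_n^{4-n}\},\qquad\mu_n=\sum_{k\in W_n}d_k^2.$$

The sets $W_n$ and $W_{n'}$ are disjoint when $n'\ge n+4$. Thus $\sum\mu_n<\infty$, and (5) implies

$$\liminf_{n\to\infty}\mu_n\log R_n=0.\tag{14}$$

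Let $k<l$. By (7), $\|F(z)\|\le CR_n^{-n}\le Cd_k$. Since $d_k^{-1/n}<R_n$ and $n\le R_n$, estimate (8) gives

$$\|F(z)\|\,\|J_k(x_k-z)\|\le CR_n^{4-n}d_k.$$

If $k\notin W_n$, this is at most $Cd_k^2$, so the right side of (13) is at most $Ct_k$.

If $k\in W_n$, we bound the left side of (13) by $4r\|s_k\|$. The set $W_n$ is an interval of integers. For all its members but the last we use $1-d_{k+1}^2/d_k^2\le\log(d_k^2/d_{k+1}^2)$. Together with (11), this gives

$$\Big(\sum_{k\in W_n}\|s_k\|\Big)^2\le\mu_n\sum_{k\in W_n}\frac{\|s_k\|^2}{d_k^2}\le C\mu_n(1+8\log R_n).$$

Now sum over $m\le k<l$. With $e_k=x_k-\xi$ we have $x_l-z=2e_l$ and $x_m-z=e_m+e_l$. Hence

$$4\|e_l\|^2\le\|e_m+e_l\|^2+C\sum_{k\ge m}t_k+C(\mu_n\log R_n)^{1/2}.$$

By the parallelogram law,

$$\|x_m-x_l\|^2\le2\|e_m\|^2-2\|e_l\|^2+C\sum_{k\ge m}t_k+C(\mu_n\log R_n)^{1/2}.$$

Let $n\to\infty$ along a sequence realizing (14). We obtain $\limsup_n\|x_m-x_{l(n)}\|\le\omega_m$, where $\omega_m\to0$. Consequently $\|x_m-x_{m'}\|\le\omega_m+\omega_{m'}$, and the sequence converges. Its limit is a solution because $d_k\to0$. Theorem 1 is proved.

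REMARK. Comparison with a reflected point goes back to R. E. Bruck's argument for even convex functions [2], and is also used in [6]. Here the comparison is unavailable for $k\in W_n$. Condition (5) ensures that, for suitable $n$, these steps have negligible total length.

**The regularized Newton method.** For this method the decreasing quantity is the squared distance corrected by a multiple of the residual.

THEOREM 2. *Let $F$ satisfy (1), (4) and (5), and let $\lambda>0$. If $x_0$ is sufficiently close to $\xi$, the iterates (6) with $\nu=1$ remain in $D$ and converge in norm to a solution of $F(x)=0$.*

PROOF. There is $d_*>0$ with the following property. If $\|x_k-\xi\|\le r/2$ and $d_k\le d_*$, then $x_{k+1}\in D$ and, by (10),

$$\|s_k\|^2\le\lambda(d_k^2-d_{k+1}^2).$$

For such a step (12) holds. Apply (9) with $z=\xi$, (8) with $n=2$, and (12) with a small $\epsilon$. For a suitable constant $C_1$, the quantity $V_k=\|x_k-\xi\|^2+C_1d_k$ then satisfies

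$$V_{k+1}\le V_k-\lambda(1-\eta)d_k^2.$$

If $V_0\le r^2/4$ and $d_0\le d_*$, these inequalities hold for all $k$ by induction. Thus $\sum d_k^2<\infty$, and Theorem 1 applies. Theorem 2 is proved.

**The gradient method.** Here every point of the ball is an admissible starting point.

THEOREM 3. *Let $F$ satisfy (1), (4) and (5), and let $\lambda>0$ satisfy $\lambda M^2<2(1-\eta)$. For every $x_0\in D$, the iterates*

$$x_{k+1}=x_k-\lambda J(x_k)^*F(x_k)$$

*remain in $D$ and converge in norm to a solution $x^*$ of $F(x)=0$.*

PROOF. By (2) with $z=\xi$, the iterates stay in $D$ and $\sum d_k^2<\infty$. Since $M^2<2/\lambda$ and $d_k\to0$, inequality (10) implies (11) for large $k$. Theorem 1 completes the proof.

The argument of [5] now shows that the method can be used with inexact data.

COROLLARY 1. *Under the hypotheses of Theorem 3, fix $0<\kappa<1$ and let $\|y^\delta\|\le\delta$. Apply the gradient method to $F(x)=y^\delta$, starting from $x_0$, and stop at the first iterate with $\|F(x_k^\delta)-y^\delta\|\le\delta^\kappa$. For small $\delta>0$ the process stops, and the last iterate tends to $x^*$ in norm as $\delta\to0$.*

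PROOF. Fix $n\ge2$ with $\kappa(1+1/n)<1$. Let $x\in D$ be an iterate before stopping. For small $\delta$ we have $d=\|F(x)\|\ge\delta^\kappa/2$. For every zero $z\in D$ of $F$, (1) and (8) give

$$\langle J(x)(x-z),F(x)-y^\delta\rangle\ge(1-\eta)d^2-Cn^2R_n\delta d^{1-1/n}=(1-\eta-o(1))d^2,$$

uniformly as $\delta\to0$. Also $\|F(x)-y^\delta\|=(1+o(1))d$. Each step therefore lowers $\|x-z\|^2$ by at least a fixed multiple of $d^2$. So the iterates stay in $D$ and the process stops.

For fixed $m$ we have $x_m^\delta\to x_m$. Consider a sequence $\delta\to0$. If the stopping indices tend to infinity, the upper limit of the final error is at most $\|x_m-x^*\|$ for every $m$, and hence is zero. If they all equal some $m$, then $F(x_m)=0$, so $x_m=x^*$. Every sequence has a subsequence of one of these two kinds, which proves the corollary.

**The necessity of the smoothness condition.** We now prove the converse, even under a two-sided form of (1).

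THEOREM 4. *Let $0<\eta<1$, let $2\le R_1\le R_2\le\cdots$, and suppose that $\sum1/\log R_n<\infty$. There exist separable Hilbert spaces $X,Y$, an injective $C^\infty$ mapping $F\colon X\to Y$ with $F(0)=0$, and an open dense set $\mathcal U\subset X$, such that:*

(i) *$\|J(x)\|\le1$ and $\|F^{(n)}(x)\|\le R_n^n$ for all $x\in X$ and $n\ge1$;*

(ii) *for all $x,z\in X$,*

$$|\langle F(x)-F(z)-J(x)(x-z),F(x)-F(z)\rangle|\le\eta\|F(x)-F(z)\|^2;$$

(iii) *for every $x_0\in\mathcal U$, $0<\lambda\le1$ and $\nu\in\{0,1\}$, the iterates (6) satisfy $\inf_k\|x_k\|>0$ and do not converge in norm.*

The construction puts a sequence of thin conical walls into the functional $\frac12\|F\|^2$. Sliding along the $j$th wall, the iterates transfer almost all their length from one coordinate to the next. The walls are made compatible with (ii) by mapping each coordinate axis onto a rapidly twisting helix. These helices are screw lines in the sense of J. von Neumann and I. J. Schoenberg [8].

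Put $\beta=\eta/2$. From now on the positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\eta$ and on some fixed cutoff functions.

LEMMA 2. *For $0<\varepsilon\le1$ there is a smooth curve $\gamma$ in a separable Hilbert space with $\gamma(0)=0$ and $\|\gamma^{(n)}\|\le C\varepsilon^{-n}$ for $n\ge1$, for which $S(t)=\|\gamma(s+t)-\gamma(s)\|^2$ is independent of $s$ and satisfies*

$$S(t)\asymp t^2\max(|t|,\varepsilon)^{-2\beta},\qquad(1-\beta)S(t)\le\tfrac12tS'(t)\le S(t).\tag{15}$$

PROOF. Let $\gamma(s)$ be the function $\omega\mapsto e^{i\omega s}-1$ in $L^2((0,1/\varepsilon),\omega^{2\beta-3}d\omega)$, regarded as a real space. Then

$$\|\gamma^{(n)}\|^2=\frac{\varepsilon^{-(2n+2\beta-2)}}{2n+2\beta-2},\qquad S(t)=2|t|^{2-2\beta}K(|t|/\varepsilon),$$

where

$$K(T)=\int_0^T(1-\cos v)v^{2\beta-3}\,dv\asymp\min(T,1)^{2\beta}.$$

It remains to check that $0\le TK'(T)\le2\beta K(T)$. For $T\le\pi$ this holds because $(1-\cos v)/v^2$ decreases on $(0,\pi]$. For $T\ge\pi$ we have $TK'(T)\le\pi K'(\pi)\le2\beta K(T)$. The lemma is proved.

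PROOF OF THEOREM 4. We first construct a mapping for which convergence fails on one open set. Density is obtained in the last step.

*Step 1. The parameters.* Fix an integer $N\ge100/\beta$, and put

$$\ell_j=\frac{\log R_{\lceil j/(4N)\rceil}}{4N},\qquad L_j=\min_{1\le i\le j}(j/i)^2\ell_i.$$

Then $L_j\le\ell_j$, the sequence $L_j$ is nondecreasing, and $L_j/j^2$ is nonincreasing. In particular,

$$\sum_{i<j}L_i\ge jL_j/8\qquad(j\ge2).$$

Since $\ell_j$ is nondecreasing, $1/L_j\le2j^{-2}\sum_{i\le j}i/\ell_i$. Hence $\sum1/L_j\le4\sum1/\ell_i<\infty$.

For a number $0<\alpha\le1$, to be chosen below, define

$$q_j=e^{-L_j},\qquad\varepsilon_j=q_j^N,\qquad a_j=\alpha\prod_{i<j}q_i^5.$$

If $j\le4Nn$, then $2NnL_j\le\frac n2\log R_n$. If $j>4Nn$, then $2NnL_j\le5\sum_{i<j}L_i$. In both cases

$$a_j\varepsilon_j^{-2n}\le\alpha R_n^{n/2}.\tag{16}$$

We use only indices $j\ge j_0$, where $j_0$ is large and independent of $\alpha$ and $\lambda$. Thus all the $L_j$ are as large as needed. We may also assume that $a_j\varepsilon_j^{-2}$ is decreasing and that

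$$L_{j+1}\le2L_j,\qquad a_j\le\varepsilon_j^7,\qquad\sum_{j\ge j_0}\frac1{L_j}\le\frac1{30},\qquad\sum_{j\ge j_0}q_j^8\le\frac1{200}.$$

*Step 2. The mapping.* Fix $j$ and omit it from the notation. Write points of $\mathbf R^3$ as $p=(u,\rho\cos\theta,\rho\sin\theta)$. For $u,\rho>0$ and $|\theta|<\pi$ put

$$H(p)=\log(u/\rho)+L(\theta+2).$$

This function is homogeneous of degree zero, so $\langle\nabla H(p),p\rangle=0$.

All cutoff functions are taken in the Gevrey class of order 2, that is, with $n$th derivatives bounded by $C^n(n!)^2$. Fix a function $\Phi$ supported in $[-2,2]$, with $\Phi'=-1$ on $[0,1]$. Let $0\le\chi\le1$ be a product of fixed cutoff functions of $\rho$, $\theta$ and $L(\pi/2-\theta)$, such that

$$\chi=1\quad\text{if }\tfrac12\le\rho\le2\text{ and }-\tfrac12\le\theta\le\tfrac\pi2-\tfrac3L,$$

$$\chi=0\quad\text{unless }\tfrac14\le\rho\le3\text{ and }-1\le\theta\le\tfrac\pi2-\tfrac2L.$$

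The *wall* is the function $P=\varepsilon\chi\,\Phi(H/\varepsilon)$, extended by zero to $\mathbf R^3$. On its support,

$$q^4<u<4q,\qquad\rho\ge\tfrac14.\tag{17}$$

Moreover,

$$|P|\le C\varepsilon,\qquad|\nabla P|\le Cq^{-4},\qquad|\langle\nabla P(p),p\rangle|\le C\varepsilon.\tag{18}$$

Fix a cutoff function $0\le\psi\le1$ with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$. Put

$$B(p)=q^{80}\psi(q^{-80}|p|^2),\qquad Q=q^{-80}P,\qquad G=B+Q.$$

Thus $B$ is constant for $|p|\ge q^{40}$, and there

$$G\nabla G=(1+q^{-160}P)\nabla P,\qquad|q^{-160}P|\le\tfrac12.\tag{19}$$

Let $\gamma_j,S_j$ be given by Lemma 2 with $\varepsilon=\varepsilon_j$. For $x=(x^{(j)})_{j\ge j_0}\in\ell^2$ define

$$F(x)=\Big(a_j\gamma_j(x^{(j)}),\ a_jG_j(x^{(j)},x^{(j+1)},x^{(j+2)})\Big)_{j\ge j_0},$$

with values in the Hilbert sum of the target spaces. Then $F(0)=0$, and $F$ is injective by (15).

We next estimate the derivatives. Near a point of the support of $P$, dilate the variable so that $q^4\varepsilon$ becomes the unit of length. The arguments of the cutoff functions then have $n$th derivatives bounded by $C^nn!$. The Gevrey class is stable under products and composition, and $B$ is treated in the same way with unit $q^{40}$. Therefore

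$$\|G^{(n)}\|\le(Cq^{-4}\varepsilon^{-1})^n(n!)^2\le n^{2n}\varepsilon^{-2n}.\tag{20}$$

For each $n$ the series $\sum_ja_j\varepsilon_j^{-2n}$ converges, so $F$ is $C^\infty$. Each coordinate enters at most three of the $G_j$. Hence (16) gives

$$\|F^{(n)}\|\le C\alpha n^{2n}R_n^{n/2}.$$

The hypotheses on $R_n$ imply $n^{-1}\log R_n\to\infty$. We can therefore choose $\alpha$ so small that

$$\|J\|\le1,\qquad\|F^{(n)}\|\le n^{-n}R_n^n\quad(n\ge1).\tag{21}$$

*Step 3. The cone condition.* Fix $j$ again. For $p,p'\in\mathbf R^3$ put $h=p-p'$ and $t=|h|$. Write $\Delta G=G(p)-G(p')$, and similarly for $B$ and $Q$. Let $\sigma(t)=t^2\max(t,\varepsilon)^{-2\beta}$. Since $2\beta<1$,

$$t\min(t,1)\le\sigma(t),\qquad t\min(t,\varepsilon)\le\varepsilon^{2\beta}\sigma(t)\le q^{200}\sigma(t).$$

From the definitions and (18),

$$|\nabla B|\le Cq^{40},\qquad|\Delta B|\le Cq^{40}\min(t,1),$$

$$|\nabla Q|\le Cq^{-84},\qquad|\Delta Q|\le Cq^{-84}\min(t,\varepsilon).$$

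It follows that each of

$$(\Delta G)^2,\qquad|\langle\nabla G(p),h\rangle\Delta Q|,\qquad|\langle\nabla B(p),h\rangle\Delta B|$$

is at most $Cq^{32}\sigma(t)$.

The remaining product $\langle\nabla Q(p),h\rangle\Delta B$ vanishes unless $p\in\operatorname{supp}P$ and $|p'|\le q^{40}$. In that case $t\ge\frac15$, and by (18) the absolute value of the product is at most

$$|\langle\nabla P(p),p-p'\rangle|\le C\varepsilon+Cq^{36}\le Cq^{36}\sigma(t).$$

Now $a_j^2\le q_j^{-30}a_{j+2}^2$. Also $\sigma(t)\le C\sum_{i=j}^{j+2}S_i(h^{(i)})$, where the components of $h$ are numbered $j,j+1,j+2$. Consequently

$$a_j^2\big(|\langle\nabla G_j(p),h\rangle\Delta G_j|+(\Delta G_j)^2\big)\le Cq_j^2\sum_{i=j}^{j+2}a_i^2S_i(h^{(i)}).$$

For the helices we have $\langle t\gamma_j'(s),\gamma_j(s)-\gamma_j(s-t)\rangle=\frac12tS_j'(t)$. Summing over $j$ and using (15), we bound the left side of (ii) by

$$(\beta+Cq_{j_0}^2)\sum_ja_j^2S_j(x^{(j)}-z^{(j)})\le\eta\|F(x)-F(z)\|^2.$$

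*Step 4. Coordinates away from the walls.* Call wall $j$ *active* at $x$ if $(x^{(j)},x^{(j+1)},x^{(j+2)})\in\operatorname{supp}P_j$. We claim:

(A) *If $\|x\|\le3$ and no active wall involves coordinate $i$, then a step (6) does not increase $\max(|x^{(i)}|,q_i^4)$.*

Suppose first that every $G_m$ involving coordinate $i$ has zero gradient at $x$. The increment of $x^{(i)}$ is then

$$-\frac{\lambda a_i^2S_i'(x^{(i)})}{2(1+\nu\lambda a_i^2\|\gamma_i'\|^2)}.$$

We have $0\le S_i'(t)/(2t)\le\|\gamma_i'\|^2$ for $t\ne0$, and $\lambda a_i^2\|\gamma_i'\|^2\le1$. So $|x^{(i)}|$ does not increase.

Otherwise $|x^{(i)}|\le q_m^{40}\le q_i^{10}$ for some $m\in\{i-2,i-1,i\}$. The $i$th column of $J(x)$ has norm at most

$$C\max_{i-2\le m\le i}a_m\varepsilon_m^{-2}\le Cq_i^{10},$$

and $\|F(x)\|\le3$. The new coordinate thus has absolute value at most $Cq_i^{10}\le q_i^4$. This proves (A).

*Step 5. The motion along a wall.* Let $U$ be the nonempty open set defined by

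$$\frac1{4L_{j_0}}<x^{(j_0)}<\frac{16}{L_{j_0}},\qquad0.9<x^{(j_0+1)}<1.1,\qquad\sum_{i\ge j_0+2}(x^{(i)})^2<\frac1{200}.$$

We shall prove that $\|x_k\|\ge\frac12$ for all $k$ whenever $x_0\in U$. Put

$$b_i=\max(|x_0^{(i)}|,q_i^4)\quad(i\ge j_0+2),\qquad c_j=0.9\exp\Big(-3\sum_{j_0\le i<j}\frac1{L_i}\Big).$$

Then $\sum b_i^2\le0.01$ and $c_j>0.8$. We say that an iterate $x$ *begins stage $j$* if

(a) $1/(4L_j)<x^{(j)}<16/L_j$ and $x^{(j+1)}>c_j$;

(b) $|x^{(i)}|\le q_i^4$ for $i<j$, and $|x^{(i)}|\le b_i$ for $i\ge j+2$;

(c) $(x^{(j)})^2+(x^{(j+1)})^2\le2+\sum_{j_0+2\le i\le j+1}b_i^2$.

The point $x_0$ begins stage $j_0$. Suppose that some iterate begins stage $j$. From then on we follow the vector

$$p=(x^{(j)},x^{(j+1)},x^{(j+2)})=(u,\rho\cos\theta,\rho\sin\theta).$$

Initially $|p|^2\le2.01$, $\rho>c_j$ and $|\theta|\le\frac18$. So $p$ lies in the region

$$\Omega=\Big\{u\ge q^4,\ \ |p|\le2,\ \ \rho\ge\tfrac12,\ \ -\tfrac12\le\theta\le\tfrac\pi2-\tfrac1L\Big\}.$$

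Assume that $p\in\Omega$ and that the bounds (b) hold for $i<j$ and $i\ge j+3$. Then $\|x\|\le3$, and

$$x^{(j+1)}\ge\tfrac12\sin(1/L)>1/(4L)>4q_{j+1}.$$

By (17), only wall $j$ can be active. By (A), the assumed bounds on the other coordinates hold at the next iterate too. Hence they persist up to and including the first exit from $\Omega$.

While $p\in\Omega$, we have $u\ge q_j^4>q_m^{40}$ for $j-2\le m\le j$, and $x^{(j+1)}>q_{j+1}^{40}$. Therefore $G_{j-2}$, $G_{j-1}$ and $G_{j+1}$, when present, have zero gradient, and (19) applies to $G_j$. Put $\tau=\lambda a_j^2\le\varepsilon^{14}$, and let $\Delta$ now denote the increment in one step. Then

$$\Delta p=-\tau\Big(g\,\nabla H+\tfrac12S_j'(u)(1,0,0)+E\Big),\qquad|E|\le Cq^{10},\tag{22}$$

where $g=(1+q^{-160}P)\chi\Phi'(H/\varepsilon)$. The error $E$ has three parts.

- Differentiation of $\chi$ contributes $O(\varepsilon L)$.
- The helices $j+1$, $j+2$ and the function $B_{j+2}$ contribute $O(a_{j+1}^2/a_j^2)=O(q^{10})$. Here we use $|S_i'|\le C$ on $[-3,3]$, which follows from (15).
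- The term $\nu J^*Js$ contributes $O(\varepsilon)$. Indeed, $J$ splits as a direct sum over the indices $<j$ and $\ge j$, and the second summand $J_+$ has norm at most $Ca_j\varepsilon^{-2}$. The corresponding part of the step has norm at most $3\|J_+\|$. So the contribution is at most $3a_j^{-2}\|J_+\|^3\le C\varepsilon$.

In particular, $|\Delta p|\le C\tau q^{-4}$. Introduce the function

$$\Lambda(p)=\log\rho+\theta/L.$$

Its gradient is orthogonal both to $\nabla H$ and to $(1,0,0)$. Along a step, the second derivatives of $|p|^2$, $\Lambda$ and $H$ are $O(q^{-8})$. Their second-order Taylor remainders are therefore $O(\tau^2q^{-16})=O(\tau q^{10})$. From (22) and (15) we obtain

$$\Delta|p|^2=-\tau uS_j'(u)+O(\tau q^{10})\le-c\tau q^8,\qquad\Delta\Lambda=O(\tau q^{10}).$$

Thus $p$ leaves $\Omega$ after at most $C\tau^{-1}q^{-8}$ steps. Up to and including that moment, $|p|$ decreases and $\Lambda$ varies by $O(q^2)$.

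If $p'$ precedes $p''$ in this part of the orbit, then $\rho''^2\le\rho'^2+u'^2$. Since $\Lambda$ is almost constant,

$$\theta''\ge\theta'-CL(u'^2+q^2).\tag{23}$$

Taking for $p'$ the first point of the stage gives $\theta>-\frac12$ throughout.

If $\theta>\pi/2-2/L$, then $g=0$ and $\Delta\theta=O(\tau q^{10})$. Hence, throughout,

$$\theta\le\frac\pi2-\frac2L+Cq^2<\frac\pi2-\frac1L.$$

Using $\Lambda$ again, and $\pi/2+\frac18<2$, we get $\rho\ge c_je^{-2/L}>\frac12$. The exit can therefore occur only through the face $u=q^4$. As the step is small, $0<u<q^4$ at the exit.

We now locate the exit point. At the beginning of the stage $H\ge L-\log(8L)>0$. At the exit $H\le\log2-(2-\pi/2)L<0$. So some step starts at a point $p'\in\Omega$ with $H(p')\ge0$ and ends with $H<0$. Since $|\Delta H|\le C\tau q^{-8}<\varepsilon$, we have $0\le H(p')<\varepsilon$. This implies $u'<q$ and $|\nabla H(p')|>1/q$.

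If $\chi(p')=1$, then $g\le-\frac12$, and (22) gives

$$\Delta H\ge\tau|\nabla H|\big(\tfrac12|\nabla H|-C\big)-C\tau q^{10}>0,$$

a contradiction. Hence $\theta'>\pi/2-3/L$. By (23), at the exit,

$$\frac\pi2-\frac4L<\theta<\frac\pi2-\frac1L.$$

At that iterate, therefore,

$$\frac1{4L_j}<x^{(j+1)}<\frac8{L_j},\qquad x^{(j+2)}\ge c_je^{-2/L_j}\cos(4/L_j)>c_{j+1}.$$

This gives (a) for $j+1$. Property (b) has been preserved, and (c) follows from the decrease of $|p|$. So the exit iterate begins stage $j+1$.

By induction the orbit passes through all the stages, and $\|x_k\|\ge\frac12$ for every $k$.

*Step 6. An open dense set of starting points.* Let $X$ be the Hilbert sum of countably many copies of $\ell^2$. For $v=(v_m)_{m\ge1}\in X$ put

$$\widetilde F(v)=\big(e^{-m}F(mv_m)\big)_{m\ge1},\qquad\mathcal U=\{v: mv_m\in U\text{ for some }m\}.$$

The mapping $\widetilde F$ is smooth and injective, and it inherits (ii). Since $e^{-m}m^n\le n^n$, property (i) follows from (21).

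The set $\mathcal U$ is open. It is dense because replacing $v_m$ by a point of $m^{-1}U$ changes $v$ by at most $\|v_m\|+2/m$, which tends to zero.

Under the iteration (6) for $\widetilde F$, the vector $mv_m$ follows the iteration (6) for $F$ with parameter $\lambda m^2e^{-2m}\le1$. By Step 5, every orbit starting in $\mathcal U$ stays a positive distance from $0$.

If such an orbit converged in norm, its limit $v$ would satisfy $\widetilde F'(v)^*\widetilde F(v)=0$. Then (ii) with $z=0$ would give $\widetilde F(v)=0$, and hence $v=0$. This is impossible, so $\widetilde F$ has property (iii). Theorem 4 is proved.

REMARK. For $\nu=0$ and $\lambda<2(1-\eta)$, these orbits converge weakly to the unique solution. Indeed, by (2) they are bounded and their residuals tend to zero. By (15), every coordinate then tends to zero.

Combining Theorems 2, 3 and 4, we obtain

COROLLARY 2. *Fix $0<\eta<1$, a sequence $2\le R_1\le R_2\le\cdots$, and one of the two methods (6). The following statements are equivalent:*

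(i) *for every mapping $F$ between Hilbert spaces satisfying (1) and (4) in a ball about a zero $\xi$, and every sufficiently small $\lambda>0$, the method converges in norm from all starting points sufficiently close to $\xi$;*

(ii) $\sum1/\log R_n=\infty$.

Thus derivatives growing like $\exp(n^2\log n)$ guarantee strong convergence under (1), while derivatives growing like $\exp(n^2(\log n)^{1+\epsilon})$, $\epsilon>0$, do not.

REMARK. The hypotheses of Theorem 3 do not imply those of the earlier strong convergence theorems cited above. Take the helices of Lemma 2 with $\varepsilon=1/j$, and put $F(x)=(e^{-j}\gamma_j(x^{(j)}))_{j\ge1}$. This mapping is analytic and satisfies (1). If $h$ is $t>0$ times the $j$th unit vector, then for $jt\ge1$,

$$\|J(0)h\|/\|F(h)\|\asymp(jt)^\beta.$$

So (3) fails, with every constant, in every ball about $0$.

The quasiconvexity-type condition of [6] asks, for $f=\frac12\|F\|^2$ and some constants $A>0$ and $A'$, that

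$$f(z)\le Af(x)\quad\Longrightarrow\quad\langle\nabla f(x),x-z\rangle\ge-A'\|\nabla f(x)\|^2.$$

Let $F_j$ be the mapping on $\mathbf R^3$ formed by $a_jG_j$ and the three helices $a_i\gamma_i$, $j\le i\le j+2$, of Step 2. For this mapping, at $x=(q_j^2,1,0)$ and $z=(0,1,-1)$, we have

$$f(z)\le Cq_j^6f(x),\qquad\langle\nabla f(x),x-z\rangle\le a_j^2(C-L_j/2)<0.$$

Form the direct sum of the mappings $w_jF_j(j\,\cdot)$, with $w_j>0$ decreasing fast enough. By Step 3 and (20), it satisfies (1) and (4) with $R_n=Cn^3$, so Theorem 3 applies. The inner product above scales as $w_j^2$, whereas $\|\nabla f\|^2$ scales as $j^2w_j^4$. Hence the condition of [6] fails, for all $A>0$ and $A'$, in every ball about $0$.
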